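# Dual-Loco: A Short Proof of the Error Bound Using Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound for Dual-Loco, the feature-distributed estimator of Heinze, McWilliams and Meinshausen. The proof combines the monotonicity of subgradients with a single moment estimate. The published statement needs a correction: we show that it is false for three or more workers. It holds at full strength, and for all convex losses, once each worker attaches random signs to the random features it sends. For the unmodified algorithm, the same proof gives the bound with one extra term, which vanishes for two workers and cannot be dropped in general.

## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$ and rank $r\ge1$. Given convex losses $f_i:\mathbb R\to\mathbb R$ and $\lambda>0$, let $\beta^*$ solve

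$$\min_{\beta\in\mathbb R^p}\ \sum_{i=1}^n f_i(\beta^\top x_i)+\frac\lambda2\|\beta\|^2. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

Dual-Loco [1] approximates $\beta^*$ when each of $K$ workers holds $\tau=p/K$ columns of $X$. Each worker compresses its columns to $m$ random features (written $\tau_{subs}$ in [1]) and receives the sum of the random features of the others. Theorem 1 of [1] asserts that, for smooth losses and $m\ge c_1pK$ with $c_1\le1/K^2$, the output $\hat\beta$ satisfies

$$\|\hat\beta-\beta^*\|\le\frac{\varepsilon}{1-\varepsilon}\|\beta^*\|,\qquad\text{where}\quad \varepsilon=\sqrt{\frac{c_0\,r\log(2r/\delta)}{c_1p}}<1, \tag{2}$$

with probability at least $1-K\big(\delta+(p-\tau)e^{-r}\big)$. Here $c_0$ is an unspecified absolute constant.

**Our contribution.**

- **An elementary proof (§4).** We bound one moment of the error in the Gram matrix and apply Markov's inequality once. We need no row-norm concentration lemma, no matrix Chernoff bound, no reduction to a single projection and no union bound over workers. The deepest probabilistic tool is Gaussian integration by parts.
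- **A necessary correction (§5).** For every $K\ge3$ and every $c_0$, the assertion fails for the algorithm exactly as defined in [1]. We prove (2) after one change: each random feature is multiplied by a random sign before it is sent. Without this change, we prove (2) for $K=2$, and with an explicit extra term for $K\ge3$.
- **Fewer assumptions.** Smoothness is never used, so the hinge loss is covered, as the experiments in [1] suggested. The factor $K$ also disappears from the failure probability.

## 2 Related work

### 2.1 Distributed estimation

Dual-Loco sums the random features, whereas its predecessor Loco [2] and its private variant PriDE [3] concatenate them. Summing creates cross terms between workers. The proof of the "summed row sampling" lemma in [1] discards these terms by setting $w_jw_{j'}^\top=0$ for distinct rows of a matrix with orthonormal columns. An outer product of nonzero vectors is never zero, and §5 shows that the discarded terms matter. Our counterexample does not apply to concatenation.

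### 2.2 Random projections

The argument in [1] rests on results of Tropp [4] and Lu et al. [5] for a single subsampled randomized Hadamard transform (SRHT). That route first equalizes row norms, using concentration for convex Lipschitz functions. It then applies a matrix Chernoff bound, extended to sampling without replacement by [6].

We follow Rudelson's method [7] instead: symmetrize, apply the matrix Khintchine inequality, and solve a quadratic inequality. The closest earlier proof is that of Cohen, Nelson and Woodruff [8, Theorem 9], who use this method for a single SRHT with independent sampling. What we add is a symmetrization lemma for several samples drawn without replacement and combined column by column (Lemma 5). Symmetrization for a single such sample is studied in [11].

The idea of a second set of signs for summed SRHTs is due to Balabanov, Beaupère, Grigori and Lederer [9]. They prove a subspace embedding theorem for blocks that share one sample, drawn with replacement. Martínez Aguilar and Grigori [10] compose such blocks with a sparse map and analyze the result by Gaussian universality. Both constructions differ from the independent samples without replacement used in [1].

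**Dual random projections.** The dual of (1) is

$$\max_{\alpha\in\mathbb R^n}\ -\sum_{i=1}^n f_i^*(\alpha_i)-\frac1{2\lambda}\alpha^\top G\alpha, \tag{3}$$

where $G=XX^\top$ and $f_i^*$ is the convex conjugate. By Fenchel duality [14, §31], a maximizer $\alpha^*$ exists and $\beta^*=-X^\top\alpha^*/\lambda$. (The dual formulas in [1] have $n\lambda$ for $\lambda$, which corresponds to averaging the losses in (1). No bound below depends on $\lambda$.)

Zhang et al. [12] showed that a small relative perturbation of $G$ causes a small relative error in $\beta^*$. Lemma 4 is their estimate, derived here directly from monotonicity. Recovery for non-smooth losses is also studied in [13].

## 3 The Dual-Loco algorithm

Let $K\ge2$, since a single worker solves (1) exactly. Write $X=[X_1,\dots,X_K]$, where each block has $\tau$ columns. If the partition is random, we condition on it. As in [1], $\tau$ is a power of two, $m\le\tau$, and worker $k$ uses the SRHT

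$$\Pi_k=\sqrt{\tau/m}\;D_kHS_k\in\mathbb R^{\tau\times m}.$$

Its factors are as follows, with all $D_k$ and $S_k$ independent.

1. $D_k$ is a diagonal matrix of independent uniform signs.
2. $H$ is the normalized Walsh–Hadamard matrix. It is orthogonal, its entries are $\pm\tau^{-1/2}$, and its first row is $\tau^{-1/2}\mathbf 1^\top$.
3. The columns of $S_k$ are $m$ standard basis vectors, drawn one after another uniformly without replacement.

We call this the **plain** version. In the **signed** version, every column of every $S_k$ is also multiplied by an independent uniform sign. This leaves $\Pi_k\Pi_k^\top$ unchanged and costs no communication.

> **Algorithm 1 (Dual-Loco [1]).** Each worker $k$, in parallel:
>
> 1. sends $X_k\Pi_k$;
> 2. forms $\bar X_k=\big[X_k,\ \sum_{l\ne k}X_l\Pi_l\big]$;
> 3. finds a maximizer $\tilde\alpha_k$ of (3) with $G=\bar X_k\bar X_k^\top$;
> 4. returns $\hat\beta_k=-X_k^\top\tilde\alpha_k/\lambda$.
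>
> **Output:** $\hat\beta=(\hat\beta_1,\dots,\hat\beta_K)$.

Let the columns of $V\in\mathbb R^{p\times r}$ be an orthonormal basis of the row space of $X$. For a given worker $k$, let $W$ be $V$ with the rows of block $k$ removed, and let $\Pi$ be the vertical stack of the $\Pi_l$, $l\ne k$. Since $X=XVV^\top$ and $V^\top V=I$,

$$\bar X_k\bar X_k^\top=XV(I+E_k)V^\top X^\top,\qquad E_k:=W^\top(\Pi\Pi^\top-I)W. \tag{4}$$

## 4 Approximation error

Let $V_0\in\mathbb R^{K\times r}$ consist of the first row of each block of $V$. Put

$$\eta=\begin{cases}0&\text{in the signed version,}\\[2pt] \sqrt K\,(K-2)\,\|V_0\|^2&\text{in the plain version.}\end{cases}$$

For a random scalar, vector or matrix $Z$, write $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$.

**Theorem 1 (Error bound).** *Let the $f_i$ be convex, let $0<\delta<1$, and let $m\ge c_1pK$ with $0<c_1\le 1/K^2$. Define $\varepsilon$ as in (2) with $c_0=2^{23}$, and suppose $\varepsilon+\eta<1$. Then, with probability at least $1-\big(\delta+(p-\tau)e^{-r}\big)$,*

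$$\|\hat\beta-\beta^*\|\le\frac{\varepsilon+\eta}{1-(\varepsilon+\eta)}\,\|\beta^*\|.$$

*In particular, (2) holds in the signed version for every $K$, and in the plain version for $K=2$.*

*Proof.* We use Lemmas 3 and 4 of Appendix A. We may assume $m\le e^r$, since otherwise $p-\tau\ge m>e^r$ and there is nothing to prove. Let $q$ be the least even integer with $q\ge\min\{\log(2r/\delta),\,r\}$. Then

$$\log r\le q\le2r,\qquad 2\le q\le4\log(2r/\delta),\qquad e^{-q}\le\delta+e^{-r}.$$

The hypothesis on $m$ gives $Kqr/m\le4\varepsilon^2/c_0=2^{-21}\varepsilon^2$, so Lemma 3 applies. Let $B_k$ be the conditional mean of $E_k$ defined there, and set $Z^2=\sum_k\|E_k-B_k\|^2$. By the triangle inequality in $L^{q/2}$ and Lemma 3(b),

$$\|Z\|_{L^q}^2\le\sum_k\|E_k-B_k\|_{L^q}^2\le2^{18}\,\frac{Kqr}{m}\le\frac{\varepsilon^2}{8}\le\frac{\varepsilon^2}{e^2}.$$

By Markov's inequality, $Z\le\varepsilon$ with probability at least $1-e^{-q}$. On this event, Lemma 3(a) gives $(\sum_k\|E_k\|^2)^{1/2}\le\varepsilon+\eta<1$. Lemma 4 then yields

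$$\|\hat\beta-\beta^*\|^2\le\sum_k\frac{\|E_k\|^2}{(1-\|E_k\|)^2}\|\beta^*\|^2\le\frac{(\varepsilon+\eta)^2}{(1-\varepsilon-\eta)^2}\|\beta^*\|^2.\qquad\blacksquare$$

In the plain version, $\eta$ measures the leverage of the first column of each block. It is zero if these columns are zero. Whenever $\eta\le\varepsilon$, the theorem gives (2) for the unmodified algorithm, with $4c_0$ in place of $c_0$.

The proof in [1] treats $\Pi$ as a single SRHT on all $p-\tau$ remaining features. Our argument proves (2) in that model too. There $\Pi$ consists of one block, so $B_k=0$, and we never use independence between the $E_k$.

## 5 A counterexample for the plain version

In the plain version, the first row of $\Pi_k$ is $d_k\mathbf 1^\top/\sqrt m$, where $d_k=(D_k)_{11}$, whatever $S_k$ may be. So the first features of different blocks receive the same image up to sign, however large $m$ is.

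**Proposition 2.** *Fix $K\ge3$, $c_0>0$ and $0<c_1\le1/K^2$. For every sufficiently large $\tau$, there are a problem (1) with logistic loss and a $\delta$ with $\varepsilon<1$ such that, for every $m\le\tau$, the plain version violates (2) with probability greater than $K\big(\delta+(p-\tau)e^{-r}\big)$. This remains true if the features are first permuted uniformly at random.*

*Proof.* Take $\lambda=1$, $\delta=p^{-4}$ and $n=r=\lceil5\log p\rceil$. Then $\varepsilon\to0$ as $\tau\to\infty$, and the permitted failure probability is at most $2Kp^{-4}$.

Let $x_1$ equal $1$ on the first features of blocks 1, 2 and 3, and $0$ elsewhere. Choose the other rows so that $X$ has rank $r$. Let $f_i(u)=\log(1+e^{-y_iu})$ with $y=(1,0,\dots,0)$; real labels are allowed in [1]. These losses are convex, smooth and Lipschitz, with Lipschitz derivatives.

For $i\ge2$ the loss is constant, which forces $\alpha_i=0$ in (3). If $G_{11}=\kappa$, the maximizer therefore has $\alpha_1=-t(\kappa)$, where $t(\kappa)$ is the unique solution of $t=1/(1+e^{\kappa t})$. The function $t(\kappa)$ is positive and strictly decreasing.

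The full problem has $\kappa=3$, so $\beta^*=t(3)x_1$. Worker 3 has $\kappa=1+(d_1+d_2)^2\in\{1,5\}$, so it returns $t(1)$ or $t(5)$ as its first coefficient. Hence, for every outcome,

$$\frac{\|\hat\beta-\beta^*\|}{\|\beta^*\|}\ge\frac{\min\{t(1)-t(3),\ t(3)-t(5)\}}{\sqrt3\,t(3)}>0.$$

The right side is an absolute constant, so (2) fails with probability one for large $\tau$.

After a random permutation, the three features still lead blocks 1, 2 and 3 with probability at least $p^{-3}$. This exceeds $2Kp^{-4}$ once $p>2K$. $\blacksquare$

## 6 Conclusions and further work

The Dual-Loco bound follows from monotonicity and one moment estimate, provided that the cross terms between workers have conditional mean zero. Random signs on the transmitted features ensure this. Without them, the first column of each block can cause an error that does not shrink with $m$.

We have not tried to optimize $c_0$. Like the theorem in [1], our result concerns the Walsh–Hadamard transform. We have not analyzed the discrete cosine transform used in the experiments of [1].

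---

# Supplementary Information

## A Supplementary results

Theorem 1 uses one probabilistic lemma and one deterministic lemma.

**Lemma 3 (Summed projections).** *Let $D=(D_1,\dots,D_K)$ and $B_k=\mathbb E[E_k\mid D]$.*

*(a) We always have $\|B_k\|\le\eta/\sqrt K$.*

*(b) Suppose that $\eta\le1$, that $q\ge2$ is even with $\log r\le q\le2r$, and that $2^{16}qr\le m\le e^r$. Then*

$$\|E_k-B_k\|_{L^q}^2\le2^{18}\,qr/m.$$

The proof is in Appendix B.

**Lemma 4 (Error of one worker, after [12]).** *Let $\beta_k^*$ be block $k$ of $\beta^*$. If $\rho=\|E_k\|<1$, then*

$$\|\hat\beta_k-\beta_k^*\|\le\frac{\rho}{1-\rho}\|\beta^*\|.$$

*Proof.* Put $\gamma^*=-V^\top X^\top\alpha^*/\lambda$, $\tilde\gamma=-V^\top X^\top\tilde\alpha_k/\lambda$ and $\Delta=\tilde\gamma-\gamma^*$. Then $\beta^*=V\gamma^*$, and $\hat\beta_k-\beta_k^*$ is block $k$ of $V\Delta$. It therefore suffices to bound $\|\Delta\|$.

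At a maximizer $\alpha$ of (3), the vector $-G\alpha/\lambda$ is a subgradient of $\sum_if_i^*(\alpha_i)$. At $\alpha^*$ this vector is $XV\gamma^*$, and by (4) it is $XV(I+E_k)\tilde\gamma$ at $\tilde\alpha_k$. Subgradients of a convex function are monotone, so

$$0\le(\tilde\alpha_k-\alpha^*)^\top XV(\Delta+E_k\tilde\gamma)=-\lambda\,\Delta^\top(\Delta+E_k\tilde\gamma).$$

Thus $\|\Delta\|\le\rho\|\tilde\gamma\|\le\rho(\|\beta^*\|+\|\Delta\|)$, which rearranges to the claim. $\blacksquare$

## B Proof of the summed projections lemma

*Proof of Lemma 3.* (a) Since $\mathbb E\,S_lS_l^\top=(m/\tau)I$, the diagonal blocks of $\mathbb E[\Pi\Pi^\top\mid D]$ equal $I$. By independence, the block in position $(l,l')$ with $l\ne l'$ is $\mathbb E[\Pi_l\mid D]\,\mathbb E[\Pi_{l'}\mid D]^\top$.

In the signed version, $\mathbb E S_l=0$, so $B_k=0$.

In the plain version, $\mathbb ES_l=\mathbf 1\mathbf 1^\top/\tau$ and $H\mathbf 1=\sqrt\tau\,e_1$, so this block is $d_ld_{l'}\,e_1e_1^\top$, where $d_l=(D_l)_{11}$. Hence $B_k=W_0^\top(dd^\top-I)W_0$, where $d=(d_l)_{l\ne k}$ and $W_0$ is $V_0$ without row $k$. The claim follows because $\|dd^\top-I\|=K-2$.

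(b) Let $z_1,\dots,z_m$ be the columns of $W^\top\Pi$, and put

$$A=\sum_jz_jz_j^\top,\qquad R=\max_j\|z_j\|,\qquad x=\|E_k-B_k\|_{L^q}=\big\|A-\mathbb E[A\mid D]\big\|_{L^q}.$$

By (a), $\mathbb E[A\mid D]=W^\top W+B_k$ has norm at most $2$. Hence $\|A\|_{L^q}\le x+2$.

Given the $S_l$, each column of $\sqrt m\,\Pi$ is a fixed sign vector multiplied entrywise by the signs in $D$. It is therefore a vector of independent uniform signs. Lemma 6(ii) below gives $\|z_j\|_{L^{4r}}^2\le10r/m$. Since $R^{4r}\le\sum_j\|z_j\|^{4r}$ and $m\le e^r$,

$$\|R\|_{L^{2q}}^2\le\|R\|_{L^{4r}}^2\le m^{1/(2r)}\cdot\frac{10r}m\le\frac{17r}m.$$

Let $\xi_j$ be new independent uniform signs. Apply Lemma 5 conditionally on $D$, then Lemma 6(i) conditionally on the $z_j$, and then Cauchy–Schwarz. Using $\sum_j(z_jz_j^\top)^2\preceq R^2A$ and $r^{2/q}\le e^2$, we get

$$
\begin{aligned}
x^2&\le2^8\,\Big\|\sum_j\xi_jz_jz_j^\top\Big\|_{L^q}^2
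\le2^9e^2q\,\big\|R^2A\big\|_{L^{q/2}}\\
&\le2^9e^2q\,\|R\|_{L^{2q}}^2\,\|A\|_{L^q}
\le2^{16}\,\frac{qr}m\,(x+2),
\end{aligned}
$$

where the last step uses $17e^2<2^7$. Since $2^{16}qr\le m$, we have $x^2\le x+2$, so $x\le2$. Substituting this on the right gives $x^2\le2^{18}qr/m$. $\blacksquare$

The columns of $\Pi$ are dependent even given $D$, so they cannot be swapped one by one with those of an independent copy. They can be swapped with those of a *disjoint* copy. The next proof joins two independent copies through a third that is disjoint from both.

**Lemma 5 (Symmetrization).** *Let $4$ divide $\tau$. Let $s_1,\dots,s_m$ be the columns of a vertical stack of independent sampling matrices $S_l$, plain or signed. Let $\xi_j$ be independent uniform signs, independent of the $s_j$. For every matrix-valued function $F$ and every $q\ge1$,*

$$\Big\|\sum_{j=1}^m\big(F(s_j)-\mathbb EF(s_j)\big)\Big\|_{L^q}\le16\,\Big\|\sum_{j=1}^m\xi_jF(s_j)\Big\|_{L^q}.$$

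*Proof.* Split $\{1,\dots,m\}$ into at most four sets of size at most $\tau/4$. Fix one of them, $J$. Let $s=(s_j)_{j\in J}$, and let $s''$ be an independent copy of $s$. Draw a third sample $s'$ by the same procedure, but using in each block only the indices that occur in neither $s$ nor $s''$. At least $\tau/2$ indices remain, so this is possible.

In each block, the $2|J|$ indices of $(s,s')$ are distinct, and their law is invariant under permutations of $\{1,\dots,\tau\}$. They therefore form a uniform sample without replacement. The blocks are independent, and so are any attached signs. The same holds for $(s'',s')$. Thus the two pairs have the same law, and this law is unchanged by swapping $s_j$ with $s_j'$ for any set of $j$.

Let $T,T',T''$ be the sums of $F$ over $s,s',s''$. By Jensen's inequality and the triangle inequality,

$$
\begin{aligned}
\|T-\mathbb ET\|_{L^q}&\le\|T-T''\|_{L^q}\le2\,\|T-T'\|_{L^q}\\
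&=2\,\Big\|\sum_{j\in J}\xi_j\big(F(s_j)-F(s_j')\big)\Big\|_{L^q}\le4\,\Big\|\sum_{j\in J}\xi_jF(s_j)\Big\|_{L^q}.
\end{aligned}
$$

By Jensen's inequality in the remaining signs, including the terms with $j\notin J$ cannot decrease the last norm. Summing over the sets $J$ completes the proof. $\blacksquare$

The last lemma is classical. Part (i) is a form of Lust-Piquard's noncommutative Khintchine inequality. For completeness we include the known short proof, following [15, §3]; see also [16].

**Lemma 6 (Khintchine inequalities).** *Let $\xi$ be a vector of independent uniform signs, and let $q\ge2$ be even.*

*(i) For fixed symmetric $r\times r$ matrices $A_j$, we have $\big\|\sum_j\xi_jA_j\big\|_{L^q}^2\le2q\,r^{2/q}\,\big\|\sum_jA_j^2\big\|$.*

*(ii) For a fixed matrix $W$ with $r$ columns and $\|W\|\le1$, we have $\|W^\top\xi\|_{L^q}^2\le2(r+q)$.*

*Proof.* Realize $\xi$ as the signs of a standard Gaussian vector $g$, so that $\xi=\sqrt{\pi/2}\;\mathbb E[g\mid\xi]$. By Jensen's inequality and $\pi/2<2$, it suffices to prove both bounds for $g$ without the factor $2$.

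(i) Let $Y=\sum_jg_jA_j$ and $\sigma^2=\|\sum_jA_j^2\|$. Gaussian integration by parts gives

$$
\begin{aligned}
\mathbb E\operatorname{tr}Y^q&=\sum_j\sum_{a=0}^{q-2}\mathbb E\operatorname{tr}\big(A_jY^aA_jY^{q-2-a}\big)\\
&\le(q-1)\sum_j\mathbb E\operatorname{tr}\big(A_j^2Y^{q-2}\big)\le q\sigma^2\,\mathbb E\operatorname{tr}Y^{q-2}.
\end{aligned}
$$

For the first inequality, work in an eigenbasis of $Y$ with eigenvalues $\mu_u$. The trace equals $\sum_{u,v}(A_j)_{uv}^2\,\mu_u^a\mu_v^{q-2-a}$. By the weighted AM–GM inequality and the symmetry of $A_j$, this is at most $\sum_{u,v}(A_j)_{uv}^2\,\mu_u^{q-2}$. Iterating the displayed bound gives $\mathbb E\|Y\|^q\le\mathbb E\operatorname{tr}Y^q\le r(q\sigma^2)^{q/2}$.

(ii) The vector $W^\top g$ is a centered Gaussian in $\mathbb R^r$ with covariance at most $I$. Hence

$$\mathbb E\|W^\top g\|^q\le\mathbb E(\chi_r^2)^{q/2}=r(r+2)\cdots(r+q-2)\le(r+q)^{q/2}.\qquad\blacksquare$$
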